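# Trading Parameters for Tree Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that expands a search tree before acting should have less to learn than a flat one. We determine how much less in the worst case. Consider a policy on $S$ states that stores $M$ learned bits and expands $T$ nodes per decision. For Markov decision processes with bounded branching, the optimal tradeoff is $M=S/\log T$, up to a factor $(\log\log T)^2$. If the dynamics are deterministic with $A$ actions, and the trajectories of some optimal policy spread at rate $b$, it improves to $M=S/T^{\log_A b+o(1)}$. This exponent is optimal, and the SoftTreeMax policy of Dalal et al. attains it. With stochastic dynamics the power law fails, even when every policy spreads quickly. In two-player games, search can save no more than a constant factor. The lower bounds hold for every parameterization, training method and adaptive forward search. They reach far into the range $MT\gg S$, where presampling arguments give no information.

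## 1 Introduction

Policy Gradient (PG) methods (Sutton et al., 1999) store what they learn about an environment in the parameters of a policy. With a flat softmax, these parameters must encode a decision for every state.

Planning instead computes decisions when they are needed. Dalal et al. (2025) combined the two approaches in SoftTreeMax, whose logits come from a depth-$d$ tree with learned scores at the leaves. They bounded its gradient variance by a quantity that decays with $d$, at a rate set by the mixing of the expansion policy. They asked how this criterion relates to the regret criterion behind UCT (Kocsis & Szepesvári, 2006). They also noted that their method is most useful in nearly deterministic environments.

Variance alone cannot measure what the tree contributes, because rescaling the parameters changes the variance without changing the policy class. We use a measure that reparameterization cannot change: the number of bits that must be learned. We ask two questions. (i) How many learned bits can a tree of a given size replace, and can an adaptive search replace more than exhaustive expansion? (ii) When does fast mixing increase this saving?

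The table gives the worst-case answers at constant accuracy and effective horizon $\log^2T$. The ranges of $S$ and $T$ appear in Section 4.

| Environment | Learned bits needed with $T$ expansions |
|---|---|
| Deterministic, some optimal policy spreads at rate $b\ge2$ | $S/T^{\log_A b+o(1)}$ |
| Any dynamics with bounded branching | $S/\log T$, up to $(\log\log T)^2$ |
| Stochastic, every policy spreads quickly | $S/\mathrm{polylog}\,T$ |
| Two-player games with bounded branching | $\Theta(S)$ |

Our contributions are as follows. (i) We prove that **depth $d$ saves a factor of about $d$ in every MDP**, and that no forward search of the same size does substantially better. (ii) We prove that **in deterministic MDPs, SoftTreeMax turns mixing into a saving exponential in $d$**, with the optimal exponent. The relevant mixing is that of a low-regret policy. (iii) We prove that **stochastic transitions can destroy this saving, and an opponent can destroy even the factor $d$**. (iv) We introduce a **splitting lemma**, which yields all of these lower bounds.

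## 2 Preliminaries

We consider a discounted Markov Decision Process (MDP) with state set $[S]$, $A$ actions, transitions $P$, rewards $r\in[0,1]$, discount $\gamma$ and initial distribution $\nu$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has transition matrix $P^\pi$, value $V^\pi$ and return $J(\pi)=\nu^\top V^\pi$. The optimal quantities are $V^\star,Q^\star,J^\star$. The *branching* $B\ge2$ bounds the number of possible successors of a state, over all actions.

We write $\log$ for $\log_2$. Entropy $\mathrm{Ent}$, mutual information $I$ and $\mathrm{KL}$ are in nats. The Hellinger distance $h$ is the metric given by $h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. We use the standard bounds
$$\mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le \mathrm{KL},\qquad h^2(p^{\otimes k},q^{\otimes k})\le k\,h^2(p,q).$$

### 2.1 Tree Policies

*Expanding* a state $x$ returns $r(x,\cdot)$ and $P(\cdot|x,\cdot)$. A state is *seen* once it has been visited or returned as a possible successor.

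An **$(M,T)$-tree policy** is a randomized algorithm that is fixed before the MDP is chosen. It receives parameters $\theta\in\{0,1\}^M$. Before each action, it adaptively expands at most $T$ seen states. Its computation is unrestricted, and it may remember everything within an episode. It *solves* an MDP to accuracy $\epsilon$ if some $\theta$ gives return at least $J^\star-\epsilon$.

The parameters may depend arbitrarily on the MDP. A lower bound in this model therefore covers UCT, beam search, pruning and sampled trees, with any finite-precision network and any training procedure. Without search, $S\lceil\log A\rceil$ bits suffice. Exhaustive expansion to depth $d$ needs at most $B^d$ expansions.

## 3 Sparse Tree Policies: Scores on Few States

Our upper bounds use a score table $\theta:[S]\to[0,H]$ that is zero at most states. If it has at most $m\le S$ nonzero entries, all multiples of $\eta$, it takes $O(m\log(eSH/(m\eta)))$ bits. We write $\lfloor\cdot\rfloor_\eta$ for rounding down to a multiple of $\eta$.

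**E-SoftTreeMax.** Consider deterministic dynamics. An action sequence $w$ of length $d$ from $s$ has score
$$R_\theta(w)=\sum_{t<d}\gamma^tr_t+\gamma^d\theta(s_d).$$
With uniform expansion, the exponentiated policy of Dalal et al. draws $w$ with probability proportional to $\exp(\beta\gamma^{-d}R_\theta(w))$ and plays its first action.

**Stopped trees.** For general dynamics, we let a trajectory be scored before it reaches the leaves. A *$d$-plan* at $s$ is a history-dependent policy with a stopping time $\tau\in\{1,2,\dots,\infty\}$, such that $s_0=s,\dots,s_{\tau-1}$ take at most $d$ distinct values. Define
$$W_\theta(s)=\max_{d\text{-plans}}\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau\theta(s_\tau)\Big].$$
This is a finite discounted stopping problem on pairs (current state, visited set). The maximum is therefore attained, and it can be computed from the depth-$d$ expansion. The policy $\pi^{\rm stop}_\theta$ plays the first action of a maximizing plan.

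**Training.** Fix $\epsilon\in(0,1)$ and $\eta=\epsilon/(3H)$. Put each state in a set $\mathcal L$ independently with probability $p=\min\{1,\ln(12H^2/\epsilon)/d\}$. Starting from $\theta_0=0$, perform $\lceil H\ln(3H/\epsilon)\rceil$ rounds of
$$\theta_{j+1}=\lfloor W_{\theta_j}\rfloor_\eta\,\mathbf 1_{\mathcal L}.\tag{1}$$
Each round expands one tree per state of $\mathcal L$.

**Spreading.** We measure the mixing of a policy by
$$\Lambda_d(\pi)=\sum_x\max_s\,(P^\pi)^d(s,x)\in[1,S].$$
Its logarithm is known as maximal leakage (Issa et al., 2020). The value is $1$ for state-independent transitions and $S$ for a permutation. These are the best and worst cases in the variance analysis of Dalal et al. If $P^\pi$ is symmetric with second eigenvalue $\lambda_2$ in absolute value, its spectral decomposition gives $\Lambda_d(\pi)\le1+S|\lambda_2|^d$.

We call $\pi$ **$b$-spreading** if $\Lambda_d(\pi)\le1+2Sb^{-d}$ for all $d\ge1$. Every policy is $1$-spreading.

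## 4 Theoretical Analysis

We first give the upper bounds. We then describe a family of random environments and derive three lower bounds from it. Complete proofs are in Appendix A.

### 4.1 What Exhaustive Expansion Saves

**Theorem 4.1 (Any MDP).** *With probability at least $1/2$, training (1) returns a table $\theta$ of*
$$O\Big(\frac Sd\log^2\frac{2dH}{\epsilon}\Big)$$
*bits such that $J(\pi^{\rm stop}_\theta)\ge J^\star-\epsilon$.*

*Proof outline.* An optimal trajectory that leaves the tree visits $d$ new states, so it is likely to meet $\mathcal L$. A trajectory that stays in the tree needs no stored score. ∎

Define the $d$-step regret of a policy by
$$\mathrm{Reg}_d(\pi)=\max_s\Big(V^\star(s)-\mathbb E^\pi_s\Big[\sum_{t<d}\gamma^tr_t+\gamma^dV^\star(s_d)\Big]\Big).$$

**Theorem 4.2 (Deterministic MDPs).** *Let $\pi$ be any stationary policy in a deterministic MDP. Put $\Lambda=\Lambda_d(\pi)$ and $\eta=\epsilon/(2H)$. There is a table with at most $2\Lambda\ln(eS/\Lambda)$ nonzero entries, all multiples of $\eta$, for which E-SoftTreeMax with uniform expansion and $\beta\ge d\ln A/\eta$ satisfies*
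$$V\ge V^\star-2H\,\mathrm{Reg}_d(\pi)-\epsilon .$$

**Mixing versus regret.** Both criteria enter this bound. The mixing of $\pi$ determines the number of parameters, and its regret determines the loss. The tree need not follow $\pi$. It is enough that such a policy exists.

### 4.2 The Splitting Lemma

Take layers $0,\dots,L$, each with $n$ *positions*. A layer $t$ is either terminal or has $D\ge2$ *slots*, where slot $j$ points to a layer $t_j>t$. Draw the following independently and uniformly:

- for each slot $j$ of layer $t$, a permutation $f_{t,j}$ of $[n]$;
- for each position $i$ of layer $t$, a *key* $z_{t,i}=(g_{t,i},u_{t,i})$ from a finite set $\mathcal Z=\{0,1\}\times\mathcal U$.

Let $\Omega_t$ be the data of layer $t$, and let $\Omega$ be all the data.

The *unfolding* of position $i$ in layer $t$ is a labeled tree. Its root has label $(i,z_{t,i})$. Its $j$-th subtree is the unfolding of position $f_{t,j}(i)$ in layer $t_j$. Let $Y_t$ be the unfolding of a fresh uniform position of layer $t$, and let $\mathsf U$ be the uniform law on labels.

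**Lemma 4.3 (Splitting).** *Let $\theta$ be any $M$-bit function of $\Omega$. There is a random variable $\Theta$, which determines $\theta$ and is generated from $\Omega$ and auxiliary randomness, with the following property. Let $\mathsf P_t$ be the law of $Y_t$ given $\Theta$, and set*
$$\Pi_t=\mathsf U\otimes\bigotimes_j\mathsf P_{t_j},\qquad \delta_t=h^2(\mathsf P_t,\Pi_t),$$
*with $\Pi_t=\mathsf U$ for terminal $t$. Then*
$$\mathbb E\sum_t\delta_t\le\frac{2M}n+\kappa,\qquad \kappa=\frac{2(L+3)^2D^{L+1}\ln(n|\mathcal Z|)}{\sqrt n}.$$

The parameters may reveal a great deal about a tree. The lemma says that its root still looks uniform and its subtrees still look independent. The size of the tree enters only through $\kappa$ and does not multiply $M$.

**From positions to states.** Each position carries two *twin* states $(t,i,\sigma)$, with $\sigma\in\{0,1\}$. The *type* of a state is $\chi=\sigma\oplus g_{t,i}$. We call type $1$ *live* and type $0$ *dead*. Each construction specifies a rule $x(\chi,u)\in\{0,1\}^D$. The $j$-th *child* of a state is the state of type $x_j(\chi,u_{t,i})$ at position $f_{t,j}(i)$ of layer $t_j$.

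In our MDPs, every slot points to the next layer and only layer $L$ is terminal. A state of layer $L$ pays its type as reward and moves to an absorbing sink. All other rewards are zero, and $\nu$ is uniform on the live states of layer $0$. We take $n=\lfloor(S-1)/(2L+2)\rfloor$ and send unused states to the sink.

### 4.3 Lower Bounds for Deterministic Dynamics

**Theorem 4.4 (Optimality of exhaustive expansion).** *Fix integers $1\le b<A$ and let $\alpha=\log_Ab$. There is $c>0$ such that the following holds for all large $T$ and every $\gamma$. Suppose that either*

*(a) $b=1$, $S\ge T^3$ and $M\le cS/\log T$; or*

*(b) $b\ge2$, $S\ge T^{4/(1-\alpha)}$ and $M\le cS/(T^\alpha\log^4T)$.*

*Then for every $(M,T)$-tree policy there is a deterministic MDP with $S$ states, $A$ actions and a $b$-spreading optimal policy, on which every $\theta$ gives return at most $J^\star/2$. Here $J^\star=\gamma^L$ with $L=O(\log T)$.*

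*Proof outline.* A live state has $b$ live children behind unknown actions, and a dead state has none. By Lemma 4.3, we can replace the labels of the live nodes by fresh uniform labels. The cost depends on how many live nodes the search sees. After the replacement, the live nodes can be made dead without changing the law of the labels. The search is then looking for a subtree that is independent of all its observations. ∎

**Corollary 4.5 (The tradeoff).** *Fix $A\ge2$, $\epsilon=1/4$ and $H=\log^2T$. Let $M^\star$ be the least $M$ for which one $(M,T)$-tree policy solves every MDP in a given class.*

*(i) For MDPs with fixed branching $B\ge A$ and $S\ge T^3$,*
$$\Omega\Big(\frac S{\log T}\Big)\le M^\star\le O\Big(\frac{S(\log\log T)^2}{\log T}\Big).$$

*(ii) For deterministic MDPs with a $b$-spreading optimal policy, where $2\le b<A$ is an integer and $S\ge T^{4/(1-\alpha)}$,*
$$M^\star=S/T^{\alpha+o(1)}.$$

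*Proof.* For the upper bounds, use Theorem 4.1 with $d=\lfloor\log_BT\rfloor$ and Theorem 4.2 with $d=\lfloor\log_AT\rfloor$. The lower bounds follow from Theorem 4.4, since $\gamma^L\to1$. ∎

### 4.4 Lower Bounds for Stochastic Dynamics and Games

**Theorem 4.6 (No power law under stochastic dynamics).** *Let $T$ be large, $K=\lceil(\log T)^{6/5}\rceil$, $S\ge T^{(\log\log T)^3}$ and $M\le S/\log^6T$. For every $\gamma$ and every $(M,T)$-tree policy, there is an MDP with $S$ states, $K$ actions and branching $K^2$ such that:*

- *every stationary policy is $K$-spreading;*
- *every $\theta$ gives return at most $J^\star/2$, where $J^\star=\gamma^L$ and $L=O(\log T\log\log T)$.*

At the depth reached exhaustively with $T$ expansions, these MDPs have $\Lambda_d\le S/T^{1/2-o(1)}$. With deterministic dynamics, about that many bits would suffice. Here $S/\log^6T$ bits do not. The advantage of deterministic environments is thus shared by all tree policies.

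*Proof outline.* Arrange the children in a square, with actions as rows and random outcomes as columns. A live state has one live row, and a dead state has one live column. A single child then says nothing about its parent. A search must learn about two children, and it spends at most half its budget on one of them. ∎

Finally, consider finite acyclic games. The agent picks an action, and an opponent picks the next state from a list attached to that action. Terminal states are wins or losses. An expansion returns the lists, or the outcome at a terminal state.

**Theorem 4.7 (Games).** *There are absolute constants $c>0$ and $B$ such that the following holds for all large $T$ and all $S$ with $\log S\ge\log^3T$. For every $(M,T)$-tree policy with $M\le cS$, there is a game with $S$ states, and at most $B$ actions and successors per state, together with a distribution on its winning states. From this distribution, every $\theta$ makes a losing first move with probability at least $c$.*

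A table of all winning moves takes $O(S)$ bits. In these games, search saves at most a constant factor over that table.

## 5 Related Work

The closest positive result is due to Efroni et al. (2020). Their $d$-step real-time dynamic programming saves a factor $d$ in memory and samples in finite-horizon problems, by storing a full value table at every $d$-th time step. Theorem 4.1 obtains a comparable memory saving by skipping states, with no layered structure. Theorem 4.4 shows that it is essentially optimal among all forward searches. Our random choice of stored states follows the hitting-set idea of Ullman & Yannakakis (1991).

**Lookahead in policy optimization.** Protopapas & Barakat (2024) and Koren et al. (2025) use lookahead in the update, improving convergence rates and stationary points respectively. Ghugare et al. (2026) separate policy classes by running time. These works do not trade search against learned bits.

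**Search and memory.** Korf (1997) conjectured that search time is inversely proportional to table size for pattern databases. Holte & Hernádvölgyi (1999) gave experimental support. Jones (2021) measured a power law between training and search compute in Hex. We give a condition under which a power law for memory holds, and show that none holds in general. We know of no earlier matching bounds for arbitrary tree policies.

**Preprocessing lower bounds.** Compression and presampling arguments (Yao, 1990; Unruh, 2007) give bounds of the form $MT\gtrsim S$ for an oracle with $S$ entries. For function inversion, substantial improvements would imply new circuit lower bounds (Corrigan-Gibbs & Kogan, 2019). We avoid this obstacle because a tree policy queries only states it has seen. Depth-robust graphs, which we use for games, also underlie proofs of space (Dziembowski et al., 2015). There the oracle is far larger than the storage being bounded.

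**Tools.** Lemma 4.3 combines the permanent inequality of Carlen et al. (2006) with the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). We also use a Hellinger chain rule in the spirit of Jayram (2009), and the product argument for fair decision trees of Shaltiel (2003). The row and column construction is inspired by robust reconstruction on trees (Janson & Mossel, 2004). The game uses the claim-and-challenge pattern of refereed games (Feige & Kilian, 1997).

## 6 Discussion and Future Work

We measured the value of tree expansion by the learned bits it replaces. In the worst case over MDPs, exhaustive expansion is nearly optimal. Mixing gives an exponential benefit in depth when the dynamics are deterministic and a low-regret policy mixes. Random transitions can remove this benefit.

Two questions remain. Can PG find a table as sparse as that of Theorem 4.2? Do Theorems 4.6 and 4.7 extend to $T=S^{\Omega(1)}$, as Theorem 4.4 does?

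## Impact Statement

This work is mathematical, and we foresee no direct societal risk from it.

## Reproducibility and Limitations

There are no experiments. The proofs use standard information inequalities and two cited theorems, stated in Appendices A.3 and A.8.

Our bounds concern learned bits, not PG iterations or environment samples. The lower bounds are worst-case statements about episodic environments. They also need the restriction to seen states. In the MDPs of Theorem 4.4, comparing the expansions of a live state and its twin would reveal the correct actions.

# Appendix

## A Proofs

### A.1 Proof of Theorem 4.1 – Any MDP

Let $k$ be the number of rounds and $\theta=\theta_k$.

**The policy earns at least $W_\theta$.** The update (1) is monotone and $\theta_1\ge\theta_0$. Hence $\theta_k\le\theta_{k+1}\le W_{\theta_k}$. After its first step, a maximizing plan either stops and receives $\theta(s_1)\le W_\theta(s_1)$, or continues as a $d$-plan at $s_1$. So for $a=\pi_\theta^{\rm stop}(s)$,
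$$W_\theta(s)\le r(s,a)+\gamma\,\mathbb E[W_\theta(s_1)\mid s,a].$$
Iterating gives $V^{\pi^{\rm stop}_\theta}\ge W_\theta$.

**$W_\theta$ is nearly optimal.** Follow a fixed stationary optimal policy and cut its trajectory into consecutive segments. A segment starting at time $t$ ends at the first $t'>t$ at which $s_{t'}\in\mathcal L$, or at which $s_t,\dots,s_{t'}$ take $d+1$ distinct values. Each segment is a $d$-plan. It *fails* if it ends outside $\mathcal L$.

Let $\zeta\le\infty$ be the end of the first failed segment, and let $F(s)=\mathbb E_s\sum_{t<\zeta}\gamma^tr_t$. The strong Markov property gives $F\le W_{F\mathbf 1_{\mathcal L}}$. Put $e_j=\max_s(F-W_{\theta_j})_+(s)$. Every plan has $\tau\ge1$, so $e_{j+1}\le\gamma(e_j+\eta)$. Therefore
$$e_k\le\gamma^kH+H\eta\le2\epsilon/3.$$

If a segment starting at $t$ fails, then the first $d$ distinct states other than $s_t$ visited after $t$ all avoid $\mathcal L$. The trajectory is independent of $\mathcal L$. Averaging over both gives $\mathbb E\gamma^\zeta\le\sum_t\gamma^t(1-p)^d$, and thus
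$$\mathbb E_{\mathcal L}\,\nu^\top(V^\star-F)\le H^2(1-p)^d\le\epsilon/12 .$$
By Markov's inequality, with probability at least $1/2$ we have both $\nu^\top(V^\star-F)\le\epsilon/3$ and $|\mathcal L|\le4pS$. The count at the start of Section 3 gives the number of bits. ∎

### A.2 Proof of Theorem 4.2 – Deterministic MDPs

Let $X_s$ be the set of endpoints of the length-$d$ sequences $w$ from $s$ with $R_{V^\star}(w)\ge V^\star(s)-2\mathrm{Reg}_d(\pi)$. The deficit $V^\star(s)-R_{V^\star}(w)$ is nonnegative. Markov's inequality therefore gives $(P^\pi)^d(s,X_s)\ge1/2$.

The distribution $q(x)=\max_s(P^\pi)^d(s,x)/\Lambda$ gives each $X_s$ mass at least $1/(2\Lambda)$. Draw $\lceil2\Lambda\ln(S/\Lambda)\rceil$ independent states from $q$. The expected number of missed sets $X_s$ is at most $\Lambda$. Adding one state for each missed set shows that some $\mathcal L$ of size at most $2\Lambda\ln(eS/\Lambda)$ meets every $X_s$.

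Set $\theta=\lfloor V^\star\rfloor_\eta\mathbf 1_{\mathcal L}$. Then
$$\max_wR_\theta(w)\ge V^\star(s)-2\mathrm{Reg}_d(\pi)-\eta .$$
The entropy of the sampled sequence is at most $d\ln A$. By the Gibbs variational formula, its mean score is within $\gamma^dd\ln A/\beta\le\eta$ of the maximum.

Since $\theta\le V^\star$, a sequence with first action $a$ has $R_\theta(w)\le Q^\star(s,a)$. Hence $\mathbb E\,Q^\star(s,a)\ge V^\star(s)-2\mathrm{Reg}_d(\pi)-2\eta$ at every state. Summing these losses with discounting proves the claim. ∎

### A.3 Proof of Lemma 4.3 – Splitting

**Step 1: Choosing $\Theta$.** Let $\mathbf Y^1,\mathbf Y^2,\dots$ be copies of $(Y_0,\dots,Y_L)$ with the same $\Omega$ and independent root positions. Each has entropy at most $\ell=2(L+1)D^L\ln(n|\mathcal Z|)$. By exchangeability,
$$e_m=\mathrm{Ent}(\mathbf Y^{m+1}\mid\theta,\mathbf Y^1,\dots,\mathbf Y^m)\in[0,\ell]$$
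is nonincreasing in $m$. So some $m\in\{0,D,\dots,(\lceil\sqrt n\rceil-1)D\}$ has $e_m-e_{m+D}\le\ell/\sqrt n$. Set $\Theta=(\theta,\mathbf Y^1,\dots,\mathbf Y^m)$. Then
$$\mathrm{Ent}(\Theta)\le M+D\ell\sqrt n.\tag{2}$$

Let $\mathsf P_t'$ be the law, given $\Theta$, of the following tree. Its root label is fresh and uniform, and its subtrees are unfoldings of independent uniform positions in the layers $t_j$. These subtrees can be taken from $\mathbf Y^{m+1},\dots,\mathbf Y^{m+D}$. Data processing gives
$$\mathbb E\,\mathrm{KL}(\mathsf P'_t\|\Pi_t)\le De_m-\sum_{j=0}^{D-1}e_{m+j}\le D\ell/\sqrt n.\tag{3}$$

**Step 2: One position carries little information.** Carlen et al. (2006, Theorem 1.1) prove that for a uniform permutation $f$ of $[n]$ and nonnegative functions $\phi_i$,
$$\mathbb E\prod_i\phi_i(f(i))\le\prod_i\|\phi_i\|_2,$$
where the norms use the uniform probability measure.

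Let $\omega_i=(z_{t,i},f_{t,1}(i),\dots,f_{t,D}(i))$, with the permutations omitted in a terminal layer. Apply the inequality to each permutation in turn. Then use independence and Cauchy–Schwarz for the keys. This gives $\mathbb E\prod_i\phi_i(\omega_i)\le\prod_i\|\phi_i\|_2$ for functions of the whole record.

Now let $\lambda$ be any law of $\Omega_t$, and let $\lambda_i$ be its marginal on $\omega_i$. Choose $\phi_i^2$ to be the density of $\lambda_i$ with respect to the uniform law. Then $\|\phi_i\|_2=1$, and the variational formula for relative entropy yields
$$\sum_i\mathrm{KL}(\lambda_i\|\mathrm{unif})=2\,\mathbb E_\lambda\sum_i\ln\phi_i(\omega_i)\le2\,\mathrm{KL}(\lambda\|\mathrm{unif}).\tag{4}$$

Given $\Omega_{>t}$, the tree $Y_t$ is a fixed function of $(i,\omega_i)$, with $i$ uniform. The tree defining $\mathsf P'_t$ is the same function of a uniform argument. Apply (4) to the law of $\Omega_t$ given $(\Theta,\Omega_{>t})$. Data processing and joint convexity give
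$$\mathbb E\,\mathrm{KL}(\mathsf P_t\|\mathsf P_t')\le\frac2n\,I(\Omega_t;\Theta\mid\Omega_{>t}).\tag{5}$$

**Step 3: Summing.** By the triangle inequality for $h$,
$$\delta_t\le\mathrm{KL}(\mathsf P_t\|\mathsf P'_t)+\mathrm{KL}(\mathsf P'_t\|\Pi_t).$$
The information terms in (5) sum to $I(\Omega;\Theta)\le\mathrm{Ent}(\Theta)$. With (2) and (3),
$$\mathbb E\sum_t\delta_t\le\frac{2M}n+\frac{(L+3)D\ell}{\sqrt n}\le\frac{2M}n+\kappa.\qquad∎$$

In each lower bound below, we fix the tree policy and let $\theta(\Omega)$ be its best parameter string for the environment given by $\Omega$. We apply Lemma 4.3 to this function.

### A.4 Spreading in the Random MDPs

**Lemma A.1.** *Consider the MDPs of Section 4.2, with transitions along slots. Suppose that $S\ge200D^{3L}$ and $1\le b\le D$. With probability at least $0.99$, every policy that takes each slot with probability at most $1/b$ is $b$-spreading.*

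*Proof.* Call a position *crowded* if two different slot sequences lead to it from a common position. Extending both sequences backward, we may take the common position in layer $0$.

Fix a start and two different sequences of equal length. At their last differing step they use independent permutations, and afterward they use the same ones. They therefore end at the same position with probability $1/n$. The expected number of crowded positions is at most $\sum_{t\le L}D^{2t}/2\le D^{2L}$. With probability at least $0.99$, there are at most $100D^{2L}$.

A state $x$ at an uncrowded position has $\max_s(P^\pi)^d(s,x)\le b^{-d}$. Counting the sink and the crowded states, for $1\le d\le L$ we get
$$\Lambda_d\le1+Sb^{-d}+200D^{2L}\le1+2Sb^{-d}.$$
For $d>L$, we have $\Lambda_d=1$. ∎

### A.5 Proof of Theorem 4.4 – Optimality of Exhaustive Expansion

**The instance.** Let $D=A$, and let $\mathcal U$ be the set of permutations of $[A]$. Set $x_j(\chi,u)=\chi\,\mathbf 1[j\le b]$. Action $a$ leads to child $u(a)$. Choosing uniformly among the first $b$ slots is optimal, and $J^\star=\gamma^L$.

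Put $N=AL(T+1)$, where $L$ is the least positive integer with $N(b/A)^L\le1/10$. Then $L=O(\log T)$ and $A^L=T^{1/(1-\alpha)+o(1)}$. Let $k=\lceil10(L+1)N^\alpha\rceil$. Condition on $\Theta$ and write $\delta=\sum_t\delta_t$.

**Running the policy on a tree.** Given any labeled tree, run the policy for $L$ steps as follows. A node in layer $t$ with label $(i,g,u)$ is displayed as state $(t,i,g)$, and action $a$ leads to its child in slot $u(a)$. To expand a state, or to take an action from it, expand the first seen node that displays it. Nodes of layer $L$ lead to the sink. Report all rewards as zero. This uses at most $L(T+1)$ expansions, so at most $\min\{A^t,N\}$ nodes of layer $t$ are seen.

A *$b$-subtree* $G$ is a subtree that contains the root and exactly $b$ children of each of its nonterminal nodes. Let $E_G$ be the event that the run sees a node of $G$ in layer $L$, or sees more than $k$ nodes of $G$. For a law $\mathsf Q$ on trees, let $p(\mathsf Q,G)$ be the probability of $E_G$. Let $\tilde p(\mathsf Q,G)$ be its probability when the bits $g$ on $G$ are flipped before the run.

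Let $G_0$ be the $b$-subtree that uses slots $1,\dots,b$. From a live start, the live nodes are exactly those of $G_0$. So the run on $Y_0$, flipped on $G_0$, reproduces the real episode until a live terminal state is seen. The probability of earning the reward is therefore at most $\tilde p(\mathsf P_0,G_0)$.

**Replacing the labels on $G$.** Define a law $\mathsf R_G$ as follows. The nodes of $G$ get independent uniform labels. Each subtree hanging off $G$ is drawn independently from $\mathsf P_t$, where $t$ is the layer of its root. We claim that
$$|p(\mathsf P_0,G)-p(\mathsf R_G,G)|\le\varepsilon,\qquad|\tilde p(\mathsf P_0,G)-\tilde p(\mathsf R_G,G)|\le\varepsilon,\tag{6}$$
where $\varepsilon=5\sqrt\delta$ if $b=1$, and $\varepsilon=\sqrt{2k(L+1)\delta}$ if $b\ge2$.

*Case $b\ge2$.* Let $\mathsf R^t$ give independent uniform labels to the nodes of $G$ in layers before $t$. It draws each remaining maximal subtree independently from the law $\mathsf P_{t'}$ of its layer $t'$. Then $\mathsf R^0=\mathsf P_0$ and $\mathsf R^{L+1}=\mathsf R_G$.

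The laws $\mathsf R^t$ and $\mathsf R^{t+1}$ differ only in the subtrees at the layer-$t$ nodes of $G$. These are i.i.d. from $\mathsf P_t$ in the first law and from $\Pi_t$ in the second, independently of the rest of the tree. Draw each one only when its root is first seen, and stop as soon as $E_G$ occurs. At most $k$ are needed.

With or without flips, the two probabilities thus differ by at most $\mathrm{TV}(\mathsf P_t^{\otimes k},\Pi_t^{\otimes k})\le\sqrt{2k\delta_t}$. Summing over $t$ and using Cauchy–Schwarz gives (6).

*Case $b=1$.* Now $G$ is a path. Let $X_t$ be the subtree at its node in layer $t$, and reveal $X_L,X_{L-1},\dots,X_0$ in that order. Under $\mathsf P_0$, each $X_t$ has law $\mathsf P_t$, because permutations preserve uniform positions.

The conditional law of $X_t$ given $X_{t+1}$ is that of $\mathsf P_t$ under $\mathsf P_0$, and that of $\Pi_t$ under $\mathsf R_G$. Let $h_t$ be the Hellinger distance between these conditional laws, with no conditioning for $t=L$. Both $\mathsf P_t$ and $\Pi_t$ give $X_{t+1}$ the marginal $\mathsf P_{t+1}$. Hence $\mathbb E h_t^2=\delta_t$, with expectations in this case taken under $\mathsf P_0$.

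Write the conditional likelihood ratio of $\mathsf R_G$ to $\mathsf P_0$ at step $t$ as $(1+v_t)^2$, with $v_t\ge-1$. Given the past, $v_t$ has mean $-h_t^2$ and second moment at most $2h_t^2$. Orthogonality of martingale increments gives $\mathbb E|\sum_t v_t|\le\delta+\sqrt{2\delta}$. Moreover,
$$\Big(1-\prod_t(1+v_t)^2\Big)_+\le2\Big|\sum_tv_t\Big|+4\sum_tv_t^2.$$
This is trivial if $\sum_t v_t^2>1/4$. Otherwise it follows from $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Taking expectations,
$$\mathrm{TV}(\mathsf P_0,\mathsf R_G)\le\min\{1,10\delta+2\sqrt{2\delta}\}\le5\sqrt\delta,$$
which proves (6).

**Symmetry.** The law $\mathsf R_G$ is invariant under flipping on $G$, so $\tilde p(\mathsf R_G,G)=p(\mathsf R_G,G)$.

This number also does not depend on $G$. At each node of $G$, the permutation $u$ is uniform and independent of everything else. The actions that stay in $G$ therefore form a uniform $b$-subset, and the other actions lead to i.i.d. subtrees. By induction from the leaves, the displayed tree with $G$ marked on it has the same law for every $G$.

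Now choose $G$ independently of the tree, by taking a uniform $b$-subset of slots at each of its nodes. Applying (6) twice gives
$$\tilde p(\mathsf P_0,G_0)\le\mathbb E_G\,p(\mathsf P_0,G)+2\varepsilon.$$
The run on the right is independent of $G$. Each node of layer $t$ lies in $G$ with probability $(b/A)^t$. Also $\min\{A^t,N\}\le A^{t(1-\alpha)}N^\alpha$, so $\min\{A^t,N\}(b/A)^t\le N^\alpha$. The union bound and Markov's inequality give
$$\mathbb E_G\,p(\mathsf P_0,G)\le N(b/A)^L+\frac{(L+1)N^\alpha}k\le\frac15.$$

**Parameters.** Average over $\Theta$, using Lemma 4.3 and Jensen's inequality.

- In case (a), $M/n=O(c)$ and $\kappa\le T^{1-3/2+o(1)}$.
- In case (b), $k(L+1)M/n=O(c)$ and $k(L+1)\kappa\le T^{\alpha-1/(1-\alpha)+o(1)}$.

In both cases, $\mathbb E\varepsilon\le1/10$ for small $c$ and large $T$. Averaged over $\Omega$, the reward probability is at most $2/5$. This proves (a). In case (b), Lemma A.1 applies. Since $0.4/0.99<1/2$, some realization has both a $b$-spreading optimal policy and reward probability at most $1/2$. ∎

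### A.6 Distinguishing Live States from Dead States

This subsection serves both remaining theorems. Condition on $\Theta$.

Given an unfolding and a root type $\chi$, propagate types by the rule $x$. Replace each label by the corresponding state, and call the result the *view*. A *test with budget $q$* sees the root state, adaptively queries at most $q$ nodes, and outputs a number in $[-1,1]$. A query returns the states of the node's children in slot order, or its type if it is terminal.

For a signed measure $\mu$ on views, let $\|\mu\|_q=\sup_F|\int F\,d\mu|$, where $F$ ranges over tests with budget $q$. Let $\mu_t^\chi$ be the law of the view when the unfolding has law $\mathsf P_t$. Put
$$\Delta_t(q)=\|\mu_t^1-\mu_t^0\|_q\le2 .$$

**Lemma A.2.** *If $F$ is a test on a pair of views with total budget $q$, then*
$$\Big|\int F\,d(\mu\otimes\mu)\Big|\le2\,\|\mu\|_{\lfloor q/2\rfloor}\,\|\mu\|_q .$$

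*Proof.* First suppose that $F$ has separate budgets $q_1,q_2$ for the two views. We show that $|\int F\,d(\mu\otimes\mu')|\le\|\mu\|_{q_1}\|\mu'\|_{q_2}$ for all signed measures $\mu,\mu'$.

Fix the randomness of $F$. The norms are additive over root states, so fix those too. If $F$ makes no query, it is constant and the bound is clear. Otherwise its first query is, say, to the first view. Split $\mu=\sum_o\mu_o$ by the answer $o$. Induction on $q_1+q_2$ bounds the integral by
$$\sum_o\|\mu_o\|_{q_1-1}\|\mu'\|_{q_2}\le\|\mu\|_{q_1}\|\mu'\|_{q_2}.$$

For a total budget $q$, write $F=F\mathbf 1_E+F\mathbf 1_{E^c}$, where $E$ says that the first view gets at most $\lfloor q/2\rfloor$ queries. On $E^c$, the second view gets at most $\lfloor q/2\rfloor$. By aborting with output zero, the two terms can be computed with budgets $(\lfloor q/2\rfloor,q)$ and $(q,\lfloor q/2\rfloor)$. ∎

Fix $\eta>0$, and call layer $t$ *light* if $\delta_t\le\eta^2/32$. A light layer has $\mathrm{TV}(\mathsf P_t,\Pi_t)\le\eta/4$. By Lemma 4.3,
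$$\mathbb E\,\#\{\text{layers that are not light}\}\le32\eta^{-2}(2M/n+\kappa).\tag{7}$$
Under $\Pi_t$, the root state is uniform for either type. It is also independent of $u$ and of the subtrees. Hence a light layer has $\Delta_t(0)\le\eta$.

Let $F$ be a test with budget $q$ at a nonterminal layer $t$. For $x\in\{0,1\}^D$, let $\phi(x)$ be its mean when the root state is uniform and the children's views are independent with laws $\mu_{t_j}^{x_j}$. If $t$ is light, replacing $\mathsf P_t$ by $\Pi_t$ gives
$$\Big|\int F\,d(\mu^1_t-\mu^0_t)\Big|\le\eta+\big|\mathbb E_u\phi(x(1,u))-\mathbb E_u\phi(x(0,u))\big|.\tag{8}$$

Let $\partial_j$ denote the difference between setting $x_j=1$ and $x_j=0$. Suppose that slots $j\ne j'$ both point to layer $t'$. A test on those children can simulate all the others, which are independent of them. With Lemma A.2, this gives
$$|\partial_j\phi|\le\Delta_{t'}(q),\qquad|\partial_j\partial_{j'}\phi|\le2\Delta_{t'}(\lfloor q/2\rfloor)\Delta_{t'}(q).\tag{9}$$

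**Lemma A.3.** *Let $C\ge1$, $\eta=1/(8C)$ and $\rho=\lceil\log(8C)\rceil$. Consider a path of light layers on which every edge $t\to t'$ satisfies*
$$\Delta_t(q)\le\eta+C\,\Delta_{t'}(\lfloor q/2\rfloor)\,\Delta_{t'}(q)\quad\text{for all }q.\tag{10}$$
*If the path has at least $\rho\lceil\log(T+1)\rceil$ edges, its first layer $t$ has $\Delta_t(T)\le1/(2C)$.*

*Proof.* Write $\Delta^{(k)}$ for the function at the layer $k$ edges before the end, and let $q_j=2^j-1$. We show by induction on $j$ that $\Delta^{(k)}(q_j)\le1/(2C)$ for $k\ge j\rho$. The case $j=0$ follows from lightness.

Assume the claim for $j$. For $k>j\rho$, (10) gives
$$\Delta^{(k)}(q_{j+1})\le\eta+\tfrac12\Delta^{(k-1)}(q_{j+1}).$$
Thus $\Delta^{(k)}(q_{j+1})\le2\eta+2^{1-(k-j\rho)}$. This is at most $1/(2C)$ for $k\ge(j+1)\rho$. ∎

### A.7 Proof of Theorem 4.6 – No Power Law under Stochastic Dynamics

**The instance.** The slots are the pairs $(a,o)\in[K]^2$, and $\mathcal U=[K]$. Action $a$ leads to the child in slot $(a,o)$, with $o$ uniform. The pattern $x(1,u)$ is the indicator of the row $a=u$. The pattern $x(0,u)$ is the indicator of the column $o=u$.

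Playing $u$ keeps a live state live, so $J^\star=\gamma^L$. Any other action makes it dead. From a dead state, every action leads to a live state with probability $1/K$.

Take $C=2K^2$, with $\eta,\rho$ as in Lemma A.3, and let $L=1+\rho\lceil\log(T+1)\rceil$. Then $L=O(\log T\log\log T)=o(K)$ and $D^L=T^{O((\log\log T)^2)}$.

Every policy takes each slot with probability at most $1/K$, so Lemma A.1 applies with $b=K$. The right side of (7) is $O(K^4L/\log^6T+K^4\kappa)=o(1)$. Hence all layers are light with probability $1-o(1)$. Condition on a value of $\Theta$ for which this holds.

**The recursion.** Identify patterns with sets of slots. For $X=\{j_1,\dots,j_K\}$, telescoping twice gives
$$\phi(X)=\phi(\emptyset)+\sum_{j\in X}\partial_j\phi(\emptyset)+\sum_{l<l'}\partial_{j_l}\partial_{j_{l'}}\phi(\{j_1,\dots,j_{l-1}\}).$$
A uniform row and a uniform column each contain a given slot with probability $1/K$. The first two terms therefore cancel in (8). Fewer than $K^2$ second differences remain, so (9) gives (10). By Lemma A.3, $\Delta_1(T)\le1/(4K^2)$.

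**The first action.** The indicator that the policy first plays $a$ is a test with budget $T$. Let $\phi_a$ be its mean function. Under $\Pi_0$, the first action is correct with probability
$$\frac1K\sum_a\phi_a(\text{row }a)\le\frac1K\sum_a\phi_a(\emptyset)+K\Delta_1(T)\le\frac{5}{4K}.$$
Under $\mathsf P_0$, this probability is at most $5/(4K)+\eta/4\le2/K$.

After a wrong first action, the probability of ever returning to a live state is at most $L/K$. Averaged over $\Omega$, the reward probability is at most $(L+2)/K+o(1)=o(1)$. So some realization satisfies the conclusion of Lemma A.1 and has reward probability at most $1/2$. ∎

### A.8 Proof of Theorem 4.7 – Games

We use the following theorem of Schnitger (1983), specialized to depth exponent $1/2$.

*There are constants $c_0>0$ and $D_0$ such that, for every large $m$, there is a directed acyclic graph with $N=\Theta(m2^m)$ vertices and degree at most $D_0$ in which a path of length at least $2^{m/2}$ survives the removal of any $c_0N$ vertices.*

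The versions for edge removal and vertex removal are equivalent up to constants, since the degree is bounded.

**The instance.** Let $k=1+3\lceil\log(T+1)\rceil$, and take the least $m$ with $2^{m/2}\ge k$. Then $N=O(\log^2T\log\log T)$. Use the vertices of the graph, in topological order, as layers. Vertices without outgoing edges are terminal. Every other layer has $D=2D_0+1$ slots, all along outgoing edges, with at least two slots per edge. Take $n=\lfloor S/(2N)\rfloor$ and make unused states terminal. The assumption on $S$ gives $\kappa=o(1)$.

Let $\mathcal U=\{0,1\}^{D-1}$ and
$$x(\chi,u)=(u_1,\dots,u_{D-1},\ \chi\oplus u_1\oplus\dots\oplus u_{D-1}).$$
For uniform $u$, this pattern is uniform among the strings of parity $\chi$.

The actions are the strings $a\in\{0,1\}^D$ of even parity. After action $a$, the opponent picks a slot $j$. Play moves to child $j$ if $a_j=0$, and to its twin if $a_j=1$. A terminal state is a win exactly when it is live.

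The states offered to the opponent have types $x\oplus a$. Since $D$ is odd, they can all be live only when $\chi=1$. By backward induction, a state is winning exactly when it is live. At a live nonterminal state, the unique winning action is $x\oplus(1,\dots,1)$. We start from a uniform live state.

Twin states have the same children, except that their last children are twins. Terminal twins have opposite outcomes. So every state the policy sees is a state of the view or its twin, and each expansion can be simulated with at most one query to the view.

**The recursion.** Let $t$ be light, let $t\to t'$ be an edge, and let $j,j'$ be two of its slots. The other coordinates of $x$ are uniform for both types. Given them, the difference of means in (8) is $\pm\frac12\partial_j\partial_{j'}\phi$. By (9), inequality (10) holds with $C=1$. We therefore take $\eta=1/8$ and $\rho=3$.

**Many layers are hard.** We have $M/n\le3cN$. For small $c$, (7) bounds the expected number of non-light layers by $c_0N/4$. With probability at least $1/2$, there are at most $c_0N/2$ of them.

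In that event, at least $c_0N/2$ layers start a path of $k$ edges through light layers. Otherwise, removing these layers and the non-light ones would contradict Schnitger's theorem.

Let $t$ start such a path, and let $t'$ be the next layer on it. Lemma A.3 gives $\Delta_{t'}(T)\le1/2$. Take two slots $j,j'$ pointing to $t'$. Regard the policy's action $a$ as the guess $1\oplus a_j$ for $x_j$. A winning action makes this guess correct. Encode the guess as a test with output $\pm1$.

Under $\Pi_t$, given the other coordinates, $(x_j,x_{j'})$ is uniform on two complementary pairs. By (9), the means of the test on these pairs differ by at most $2\Delta_{t'}(T)\le1$. The guess is therefore correct with probability at most $3/4$. Under $\mathsf P_t$, this probability is at most $3/4+1/32<4/5$.

Averaged over $\Omega$ and the start, the first move loses with probability at least
$$\frac12\cdot\frac{c_0}2\cdot\frac15=\frac{c_0}{20}.$$
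Some realization has at least this error with its best parameters. Taking $c\le c_0/20$ completes the proof. ∎
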